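# Tuning Feature Screens by Congruence: An Optimal Oracle Inequality for Exchangeable Inactive Covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A feature screen orders $p$ covariates. The analyst must still decide which screen to use and where to cut its list. Nandy, Chiaromonte, and Li (2022) left these choices open and suggested examining the overlap between lists. We turn that suggestion into a rule with a finite-sample guarantee. Each of $M$ screens is run on $K$ subsamples of size $m<n$, which may overlap heavily, and the screen and threshold are chosen to maximize agreements minus disagreements. Suppose that the screens treat the covariates symmetrically, that the inactive covariates are exchangeable and form at least half of the total, and that thresholds are capped at a small fraction of $p$. Then the expected number of selection errors is at most $2K$ times that of an oracle, plus an explicit remainder. The oracle has $m$ observations, knows the best screen, and sees the true active set when it cuts. No model, signal strength condition, or null distribution is needed. For $m=(1-1/K)n$, no procedure improves the worst-case order of the remainder, and none with a vanishing remainder improves the order of the factor. Under the same assumptions, the asymptotic worst-case price of turning a correct ranking into exact selection is a factor $1+\log M/\log p$ in sample size. A high-probability version replaces exchangeability by the requirement that each inactive covariate is rarely ranked near the top.

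**KEYWORDS:** Aggregation; Hamming loss; Model-free; Stability selection; Sure independence screening; Threshold selection

## 1. Introduction

When a study records far more covariates than observations, the analysis often begins by ranking the covariates and discarding most of them. Since the work of Fan and Lv (2008), many utilities have been proposed for this ranking. Their theory usually shows that a suitable threshold retains the active covariates. That threshold depends on unknown quantities, so in practice one keeps a conventional number of covariates, such as $n/\log n$. Selection errors cannot be observed, and ordinary cross-validation does not estimate them.

Nandy, Chiaromonte, and Li (2022) meet this difficulty three times in developing *covariate information number-sure independence screening* (CIS). Their utility depends on a number of slices $L$ and a bandwidth $h$. They suggest mixing two utilities with a data-driven weight $\tau$. They also pose the choice of the threshold $d$ as an open question. For the last, they suggest plotting the number $c(d)$ of covariates shared by the top-$d$ lists of two or more screens, and looking for a $d$ at which $c(d)$ is close to $d$. Without a restriction on the screens this plot has no guarantee: two utilities that are increasing functions of each other give $c(d)=d$ even on pure noise.

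In this article, we show that a modified plot settles all three choices together. We call the procedure *congruence tuning* (CT). Split the sample into $K$ folds, run a screen $K$ times with one fold left out each time, and let $c(d)$ count the covariates common to all $K$ top-$d$ lists. Then maximize $2c(d)-d$ over thresholds and over a library of $M$ screens. We prove three results.

1. **Oracle inequality.** Assume exchangeable inactive covariates, symmetric screens, and the size restrictions of Section 2.3. The expected number of errors of CT is then at most $2K$ times that of the best screen in the library, plus a remainder. The benchmark screen is run on $m=(1-1/K)n$ observations and cut with knowledge of the truth.
2. **Optimality.** The remainder has the best possible worst-case order among all procedures. Among procedures with a vanishing remainder, so does the factor. As $p\to\infty$, exact selection is possible when $n/m$ stays above $1+\log M/\log p$ and some screen ranks correctly from $m$ observations. Below that ratio it can be impossible.
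3. **Dependent covariates.** The inequality holds with high probability and no remainder whenever each inactive covariate has a sufficiently small chance of appearing near the top.

We compare these results with four lines of work.

(a) *Intersections and stability.* The closest antecedent is Fan, Samworth, and Wu (2009). They intersected the top-$d$ lists from two disjoint half-samples and bounded the number of false positives under exchangeability. Stability selection (Meinshausen and Bühlmann 2010; Shah and Samworth 2013) gives error bounds for a base procedure fixed in advance. These bounds, and those of Beinrucker, Dogan, and Blanchard (2016), rest on disjoint subsamples, so each run sees at most half of the data. Bach (2008) intersected Lasso supports over bootstrap samples.

(b) *Tuning by agreement.* Sun, Wang, and Fang (2013) chose a penalty by the agreement between two half-samples. Baranowski, Chen, and Fryzlewicz (2020) chose a threshold from the stability of top-ranked sets. Both proved asymptotic consistency.

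(c) *Calibrated thresholds.* Zhu et al. (2011), Liu et al. (2022), Guo et al. (2023), and Cheng, Li, and Ke (2026) set thresholds that limit false selections for a given utility.

(d) *Adaptive selection.* Butucea et al. (2018) obtained sharp adaptive recovery conditions under Hamming loss in the Gaussian sequence model.

We know of no earlier rule that competes, in number of selection errors and at every signal strength, with the best threshold of the best of several arbitrary screens. Our tool for overlapping subsamples is the inequality of Loomis and Whitney (1949), in the form due to Finner (1992); see Gavinsky et al. (2015) for related tail bounds. The notion of an optimal remainder comes from the aggregation of regression estimators (Tsybakov 2003). The ratio $n/m$ also appears as an exponent in the limits on black-box testing of Kim and Barber (2023).

Section 2 presents CT and its theory. Section 3 gives applications, and Section 4 concludes. All proofs are in the supplementary materials, whose sections carry the prefix "S".

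## 2. Congruence Tuning (CT)

Let $(Y_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of $(Y,\mathbf X)$, where $\mathbf X=(X_1,\dots,X_p)^T$. The response and the covariates may be of any type. Define

$$
\mathcal A=\{j: Y \text{ and } X_j \text{ are dependent given the other covariates}\},\qquad \mathcal I=\{1,\dots,p\}\setminus\mathcal A,
$$

and let $s=|\mathcal A|$. Our upper bounds do not use this interpretation, and they hold with any fixed target set in the role of $\mathcal A$. The number of selection errors, or *Hamming loss*, of a set $\mathcal S$ is

$$
H(\mathcal S)=|\mathcal A\setminus\mathcal S|+|\mathcal S\setminus\mathcal A|.
$$

A *screen* is any measurable map, possibly randomized, from a sample to an ordering of $\{1,\dots,p\}$. It is *marginal* if it ranks by one utility function applied to the observations of each pair $(Y,X_j)$, with ties broken at random. A *library* is a collection of screens $\mu=1,\dots,M$ fixed in advance.

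### 2.1. The Congruence Curve

Fix integers $1\le k<K$, and suppose that $K$ divides $n$. Split the sample into $K$ equal folds. For $t=1,\dots,K$, subsample $t$ consists of folds $t,\dots,t+k-1$, counted modulo $K$. Put

$$
m=\frac{kn}{K},\qquad \gamma=\frac nm-1 .
$$

The main case is $k=K-1$, where one fold is left out and $\gamma=1/(K-1)$.

Let $\widehat{\mathcal A}^{\mu t}_d$ be the top $d$ covariates when screen $\mu$ is run on subsample $t$. Different runs use independent randomization. Fix a largest threshold $1\le D\le p$ and a weight $w\in(0,1]$. For $0\le d\le D$, define

$$
\mathcal C^\mu_d=\bigcap_{t=1}^K\widehat{\mathcal A}^{\mu t}_d,\qquad c_\mu(d)=|\mathcal C_d^\mu|,\qquad G_\mu(d)=c_\mu(d)-w\{d-c_\mu(d)\}. \tag{1}
$$

CT takes any maximizer $(\widehat\mu,\widehat d\,)$ of $G_\mu(d)$ and returns $\widehat{\mathcal A}=\mathcal C^{\widehat\mu}_{\widehat d}$.

To see the idea, take $w=1$. A list of length $d$ containing $a$ active covariates has loss $s+d-2a$. The unknown $s$ does not affect the minimization, and (1) substitutes $c_\mu(d)$ for the unknown $a$.

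Our benchmark is

$$
\ell^*_{\mu t}=\min_{0\le d\le D}\Big\{|\mathcal A\setminus\widehat{\mathcal A}^{\mu t}_d|+w\,|\widehat{\mathcal A}^{\mu t}_d\setminus\mathcal A|\Big\},\qquad \mathcal R_m=\min_{\mu}E(\ell^*_{\mu1}).
$$

The minimum over $d$ is inside the expectation, so the oracle cuts each list after seeing which entries are active. It pays only $w$ for a false positive, whereas CT is charged the full Hamming loss.

Let $\mathcal T_v^{\mu t}$ consist of the first $v$ inactive covariates in the list $\widehat{\mathcal A}_D^{\mu t}$, or all of them if there are fewer. Chance agreement is measured by

$$
N_\mu(v)=\Big|\bigcap_{t=1}^K\mathcal T_v^{\mu t}\Big|,\qquad Z=\max_{\mu}\max_{0\le v\le D}\{3N_\mu(v)-wv\}\ge0 .
$$

**Theorem 2.1 (Properties of CT).** The following hold for every distribution and every library.

(i) For every realization of the data,

$$
H(\widehat{\mathcal A})\le 2\min_\mu\sum_{t=1}^K\ell^*_{\mu t}+Z. \tag{2}
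$$

(ii) For all $\mu$, $v$, and $\mathcal S\subset\mathcal I$,

$$
P\Big(\mathcal S\subset\bigcap_{t=1}^K\mathcal T_v^{\mu t}\Big)\le P\big(\mathcal S\subset\mathcal T_v^{\mu1}\big)^{1+\gamma}. \tag{3}
$$

(iii) If $M=1$, $s\le D$, and all $K$ runs rank the active covariates first, then $\mathcal A\subset\widehat{\mathcal A}$.

Part (ii) explains why heavy overlap is harmless. Any exponent above one makes unanimous agreement on a rare error much rarer than the error itself.

### 2.2. Algorithm and Computational Burden

1. Run each screen on each of the $K$ subsamples, and store the top $D$ covariates.
2. For each screen, record the worst of the $K$ ranks of every covariate stored in all its runs. The number of these worst ranks that are at most $d$ is $c_\mu(d)$.
3. Maximize $G_\mu(d)$ and return the corresponding intersection.

The cost is $KM$ runs of a screen and $\mathcal O(KMD)$ further operations. The defaults are $w=1$, $k=K-1$, and the largest $D$ allowed by condition C2 below. Only $K$ then remains to be chosen.

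### 2.3. Oracle Property of CT

#### 2.3.1. Assumptions

**C1.** For each screen in the library, the relative order of the inactive covariates, computed from $m$ observations, is uniformly distributed.

**C2.** $s\le p/2$ and $D\le (p/3)(w/17)^{1/\gamma}$.

Call a screen *symmetric* if relabeling the covariates relabels its output in the same way, in distribution. Every marginal screen is symmetric. For symmetric screens, C1 holds whenever the law of $(Y,\mathbf X)$ is unchanged by permuting the inactive covariates. These covariates may be dependent on each other, on the active covariates, and on $Y$. Apart from $s\le p/2$, C2 restricts only the user's choices.

#### 2.3.2. Main Result

The remainder is

$$
\psi=\begin{cases} Mp^{-\gamma}, & M<p^\gamma,\\[2pt] \max\{r\in\{1,\dots,D\}:\ \gamma\, r\log(p/r)\le\log M\}, & M\ge p^\gamma .\end{cases}
$$

In the second case, $\psi\le \log M/\{\gamma\log(p/D)\}$.

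**Theorem 2.2 (Oracle inequality for CT).** Under C1 and C2, there is a constant $C$ depending only on $(\gamma,w)$ such that $P(Z>0)\le CMp^{-\gamma}$ and $E(Z)\le C\psi$. Consequently,

$$
E\{H(\widehat{\mathcal A})\}\le 2K\,\mathcal R_m+C\psi . \tag{4}
$$

Nothing is assumed about the signals, and no screen in the library has to perform well. The remainder does not involve $s$.

Call a sequence of screens *ranking consistent* if it places all active covariates ahead of all inactive ones with probability tending to one.

**Corollary 2.3 (From ranking to selection).** Let $p\to\infty$ with $K$ and $k$ fixed. Assume C1 and $s\le \min(D,p/2)$.

(i) Let $w=1$ and assume C2. If $M=o(p^\gamma)$ and some screen in the library is ranking consistent at sample size $m$, then $P(\widehat{\mathcal A}=\mathcal A)\to1$.

(ii) Let $w=1$ and assume C2. If $s\to\infty$, $\mathcal R_m=o(s)$, and $\log M=o\{s\log(p/s)\}$, then $E\{H(\widehat{\mathcal A})\}=o(s)$.

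(iii) Let $w<1/D$. If $MD^{1+\gamma}=o(p^\gamma)$ and some screen satisfies $P(\mathcal A\subset\widehat{\mathcal A}_D^{\mu1})\to1$, then $P(\widehat{\mathcal A}=\mathcal A)\to1$.

For $K=2$ and $M=1$, part (iii) is essentially a consequence of the bound of Fan, Samworth, and Wu (2009).

### 2.4. Optimality

A *selector* is any set $\widetilde{\mathcal A}$ computed from all $n$ observations, possibly with randomization. It may use the raw data and full knowledge of the library.

In this subsection, $m\le n$ is arbitrary, $\gamma=n/m-1\ge0$, $D\le p/3$, and $w=1$. Let $\mathcal P$ be the class of laws with $s\le D$ whose inactive covariates are independent uniform variables, independent of $Y$ and of the active covariates. Marginal screens satisfy C1 on $\mathcal P$. For $B\ge1$, say that a selector has *guarantee* $(B,\varepsilon)$ if

$$
E\{H(\widetilde{\mathcal A})\}\le B\,\mathcal R_m+\varepsilon\quad\text{for every law in }\mathcal P .
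$$

**Theorem 2.4 (Lower bounds for all selectors).**

(i) For every $B\ge1$, $M\ge1$, and integer $1\le r\le D$, there is a library of $M$ marginal screens for which guarantee $(B,\varepsilon)$ requires

$$
\varepsilon\ge\frac r8\min\big\{1,\ M\kappa^r(r/p)^{\gamma r}\big\},\qquad \kappa=\tfrac12(8B)^{-1-\gamma}. \tag{5}
$$

If $\gamma>0$, a suitable $r$ gives $\varepsilon\ge c\,\psi$, where $c>0$ depends only on $(B,\gamma)$.

(ii) If $n-m\ge2$, there is a single marginal screen for which guarantee $(B,\varepsilon)$ with $\varepsilon\le 4^{-n/(n-m)}/100$ requires

$$
B\ge\frac{n}{4(n-m)} .
$$

(iii) Let $p\to\infty$ with $\gamma$ fixed and $Mp^{-\gamma}\to\infty$. There are libraries of $M$ marginal screens and subclasses of $\mathcal P$ with the following two properties. Uniformly over the subclass, the best screen is ranking consistent at sample size $m$. Yet every selector has $P(\widetilde{\mathcal A}\ne\mathcal A)\ge1/2-o(1)$ for some law in the subclass.

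By (i), the remainder in (4) is optimal up to a constant, for libraries of every size. When one fold is left out, $n/(n-m)=K$. By (ii), the factor $2K$ is then within a factor of eight of the best that is compatible with a vanishing remainder. Taking $\gamma=0$ and $M=r=1$ in (5) gives $\varepsilon\ge1/(128B)$. Thus a bounded factor and a vanishing remainder are impossible against an oracle that uses all $n$ observations.

Finally, suppose that $\log M/\log p\to a<\infty$. Corollary 2.3(i) gives exact selection at every rational ratio $n/m>1+a$. Theorem 2.4(iii) excludes a general guarantee at every fixed ratio $n/m<1+a$. The worst-case price of choosing the screen and the threshold is therefore exactly the factor $1+a$ in sample size.

### 2.5. Beyond Exchangeability

Following Shah and Samworth (2013), we can work with selection probabilities instead of exchangeability. Put

$$
\pi=\max_\mu\max_{j\in\mathcal I}P\big(j\in\widehat{\mathcal A}^{\mu1}_D\big).
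$$

**Theorem 2.5 (Arbitrary dependence).** For every distribution and every library, with probability at least $1-3w^{-1}M\pi^\gamma\log(eD)$,

$$
H(\widehat{\mathcal A})\le2\min_\mu\sum_{t=1}^K\ell^*_{\mu t}.
$$

Moreover, the false discovery rate satisfies

$$
E\left\{\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{\max(1,|\widehat{\mathcal A}|)}\right\}\le 2w^{-1}M\pi^\gamma\log(eD).
$$

These bounds are useful when $\pi$ is small, and the next result gives two sufficient conditions. The *maximal correlation* of two variables is the supremum of the correlations between square-integrable functions of them.

**Proposition 2.6 (Small selection probabilities).** Suppose that all the screens are marginal, and let $p_0=p-s$.

(i) If each inactive covariate belongs to a set of at least $q$ covariates that are exchangeable given $Y$, then $\pi\le D/q$.

(ii) Suppose there is a random vector $W$, with $Y$ among its components, such that, given $W$, the inactive covariates have a common distribution and $X_j,X_{j'}$ have maximal correlation at most a constant $\rho_{jj'}$. Set $\rho_{jj}=1$ and $\bar\rho=p_0^{-2}\sum_{j,j'\in\mathcal I}\rho_{jj'}$. Then

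$$
\pi\le 2D/p_0+4\bar\rho^{1/2}.
$$

For example, let the inactive covariates be jointly Gaussian with standard margins and independent of $Y$. Then one may take $\rho_{jj'}$ to be the absolute correlation (Gebelein 1941). If $M$ is fixed and $D/p$ and $\bar\rho$ are $\mathcal O(p^{-a})$ for some $a>0$, Corollary 2.3(i) holds without C1.

Part (i) can also be enforced by design, using the auxiliary variables of Zhu et al. (2011). Suppose that the covariates are continuous and enter the utilities only through their ranks. Append $p$ independent uniform covariates, and take as target the set of covariates that are marginally dependent on $Y$. On the uniform scale, each covariate outside the target is exchangeable with the auxiliary ones given $Y$. Hence $\pi\le D/p$, whatever the dependence among the original covariates. The oracle in Theorem 2.5 is then that of the enlarged problem.

## 3. Applications

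### 3.1. Tuning CIS

Form a library from CIS at several values of $(L,h)$, other marginal utilities, and their mixtures over a grid of weights $\tau$. Condition C1 holds for Gaussian covariates with the independent, block, or compound-symmetric covariance of Nandy, Chiaromonte, and Li (2022), whatever the conditional law of $Y$ given the active covariates. Under C2, inequality (4) therefore covers the joint choice of $L$, $h$, $\tau$, and $d$. It needs no conditions on densities or kernels. Their autoregressive design does not satisfy C1.

In the ultrahigh-dimensional regime $\log n=o(\log p)$, take $D=\lfloor n/\log n\rfloor$, $w<1/D$, and a grid of size polynomial in $n$. By Corollary 2.3(iii), if one unknown member of the library has the sure screening property at sample size $m$ and threshold $D$, CT recovers $\mathcal A$ exactly with probability tending to one.

### 3.2. Sample Size Thresholds With Unknown Parameters

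Any selector can be made into a symmetric screen. Apply it after a random relabeling of the covariates, list its selections first, and order each of the two groups at random.

Consider $M=p^{o(1)}$ classes of laws, each closed under relabeling, with exchangeable inactive covariates and $s=o(p)$ uniformly. The classes might be indexed by a noise level, a link function, or a range of sparsities. Suppose that each class has its own selector that recovers $\mathcal A$ from $m$ observations, with probability tending to one uniformly. Then, for every fixed $K$, CT recovers $\mathcal A$ on the union of the classes from $K\lceil m/(K-1)\rceil$ observations. Knowing the class therefore does not change the leading constant of the sample size required for exact recovery. If the selectors run in polynomial time, so does CT.

### 3.3. A Design in Which Every Covariate Is Associated With the Response

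Let $F,\xi_1,\dots,\xi_p,\epsilon$ be independent standard normal variables, and let

$$
X_j=\sqrt{\varrho}\,F+\sqrt{1-\varrho}\,\xi_j,\qquad Y=\beta\sum_{j\in\mathcal A}X_j+\sigma\epsilon,
$$

where $0<\varrho<1$, $\beta,\sigma>0$, and $1\le s=o(p)$. Write $\varphi=\mathrm{corr}(\xi_j,Y)$ for $j\in\mathcal A$, and rank the covariates by $\sum_iX_{ij}Y_i$.

This is the same as ranking by $\sum_i\xi_{ij}Y_i/(\sum_iY_i^2)^{1/2}$. Given the responses, these scores are standard normal for inactive $j$. For active $j$ they are normal, with a common mean $\{1+o_P(1)\}\varphi\sqrt m$ and variance at most one. A union bound and Corollary 2.3(i) show that CT with its default settings satisfies $P(\widehat{\mathcal A}=\mathcal A)\to1$ whenever

$$
n\varphi^2\ge(2+\eta)\big(\sqrt{\log p}+\sqrt{\log s}\big)^2\quad\text{and}\quad(2+\eta)(1-1/K)>2
$$

for fixed $\eta$ and $K$. CT uses none of $s,\beta,\sigma,\varrho$. When $s\varrho\ge1$, every inactive covariate has correlation at least $\varphi$ with $Y$, so marginal independence is the wrong reference for setting a threshold here.

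## 4. Concluding Remarks

Under exchangeability, the congruence curve does for selection errors what cross-validation does for prediction errors. It compares arbitrary screens and thresholds from the data alone, and the cost of the comparison has the optimal order.

The results have three limits. First, an inactive covariate that a screen reproducibly ranks near the top looks like a signal to any rule based only on the lists. Neighbors of active covariates in an autoregressive design are an example. Our assumptions exclude such covariates for every screen in the library, unless they are counted in the target set. Second, the lower bounds are worst-case statements over libraries, so a rule designed for one screen and one model may do better. Third, the bounds are informative only when $(p/D)^\gamma$ is large, which favors small $K$ in moderate dimensions. We have not optimized constants or studied CT numerically.

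## Supplementary Materials

### S1. Proof of Theorem 2.1

**Part (i).** Fix $(\mu,d)$, and put $a=|\mathcal C_d^\mu\cap\mathcal A|$ and $V=|\mathcal C_d^\mu\setminus\mathcal A|$. Each list $\widehat{\mathcal A}_d^{\mu t}$ contains at least $a$ active covariates, so it contains at most $d-a$ inactive ones. These are the first inactive covariates of that run, and hence they lie in $\mathcal T^{\mu t}_{d-a}$. Therefore

$$
V\le N_\mu(d-a). \tag{S1}
$$

We have $H(\mathcal C_d^\mu)=s-a+V$ and $G_\mu(d)=a+V-w(d-a-V)$. Adding these and using (S1),

$$
H(\mathcal C_d^\mu)+G_\mu(d)=s+(2+w)V-w(d-a)\le s+Z .
$$

At the maximizer, this gives

$$
H(\widehat{\mathcal A})\le s-\max_{\mu,d}G_\mu(d)+Z. \tag{S2}
$$

Now fix $\mu$. Let $d_t$ attain the minimum defining $\ell^*_{\mu t}$, with $f_t$ false negatives and $g_t$ false positives. Put $d=\max_td_t$. Lengthening a list cannot add false negatives, so $c_\mu(d)\ge s-\sum_tf_t$. Also $d_t\le s+g_t$, so $d\le s+\sum_tg_t$. Thus

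$$
G_\mu(d)=(1+w)c_\mu(d)-wd\ge s-(1+w)\sum_tf_t-w\sum_tg_t\ge s-2\sum_t\ell^*_{\mu t}.
$$

Substituting in (S2) proves (2).

**Part (ii).** We use the following case of the inequality of Finner (1992). Let $u_1,\dots,u_K$ be bounded nonnegative functions of finitely many independent variables, each of which enters at most $k$ of the functions. Then

$$
E\prod_tu_t\le\prod_t\{E(u_t^k)\}^{1/k}. \tag{S3}
$$

For completeness, integrate out one variable and apply Hölder's inequality to the at most $k$ functions involving it. This bounds the left side by the same expression with each such $u_t$ replaced by its $L^k$ norm in that variable. The right side is unchanged by this replacement, so induction on the number of variables proves (S3).

Take as variables the $K$ folds and the randomization of each run. Each enters at most $k$ runs. Let $u_t$ be the indicator of $\{\mathcal S\subset\mathcal T_v^{\mu t}\}$. These indicators have equal means, and $K/k=1+\gamma$, so (S3) gives (3).

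**Part (iii).** Here $\mathcal C_s^1=\mathcal A$ and $G_1(s)=s$, while $G_1(d)\le d<s$ for $d<s$. Hence $\widehat d\ge s$ and $\widehat{\mathcal A}\supset\mathcal C_s^1$. ∎

### S2. Proof of Theorem 2.2

**Step 1: factorial moments.** Let $\mathcal S\subset\mathcal I$ have $r$ elements, with $r\le v\le D$. By C1 and $p-s\ge p/2$,

$$
P(\mathcal S\subset\mathcal T_v^{\mu1})\le\binom vr\Big/\binom{p-s}{r}\le(2v/p)^r .
$$

Since $|\mathcal T_v^{\mu1}|\le v$, these probabilities sum to at most $\binom vr$ over all such $\mathcal S$. Summing (3) gives

$$
P\{N_\mu(v)\ge r\}\le E\binom{N_\mu(v)}r\le\binom vr(2v/p)^{\gamma r}. \tag{S4}
$$

**Step 2: reduction to one threshold for each $r$.** Let $R$ be the largest value of $N_\mu(v)$ among pairs $(\mu,v)$ with $3N_\mu(v)>wv$, and let $R=0$ if there is no such pair. Then $Z\le3R$ and $R\le D$.

For $1\le r\le D$, put $v_r=\min(\lfloor3r/w\rfloor,D)$. Since $N_\mu$ is nondecreasing, $R=r$ implies $N_\mu(v_r)\ge r$ for some $\mu$. By (S4) and $\binom vr\le(ev/r)^r$,

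$$
P(R=r)\le M\theta_r^{\,r},\qquad\theta_r=\frac{3e}{w}\Big(\frac{2v_r}{p}\Big)^\gamma .
$$

Condition C2 gives $\theta_r\le3e/17<1/2$. With $A=(6/w)(3e/w)^{1/\gamma}$, we also have $\theta_r\le(Ar/p)^\gamma$. Consequently,

$$
P(Z>0)\le E(R)\le MA^\gamma p^{-\gamma}\sum_{r\ge1}r^{1+\gamma}2^{1-r}.
$$

This proves the probability bound. It also proves $E(Z)\le C\psi$ when $M<p^\gamma$.

**Step 3: large libraries.** Let $M\ge p^\gamma$, so that $\psi\ge1$. Put $c_1=\min\{\gamma/2,\ \log2/(2\log A)\}$. We claim that $\theta_r\le(r/p)^{c_1}$. If $r/p\le A^{-2}$, then $\theta_r\le(Ar/p)^\gamma\le(r/p)^{\gamma/2}$. Otherwise, $\theta_r\le1/2\le(r/p)^{c_1}$.

Choose $b_0\ge1$ such that $c_1b/2\ge\gamma(1+\log b)$ for all $b\ge b_0$. Consider an integer $r\le D$ with $b=r/(\psi+1)\ge b_0$. Then $\psi+1\le D$. The maximality of $\psi$ and the inequality $\log(p/r)\ge1$ give

$$
\log M<\gamma(\psi+1)\log\frac p{\psi+1}\le\gamma(\psi+1)(1+\log b)\log\frac pr\le\frac{c_1r}{2}\log\frac pr .
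$$

Hence $M\theta_r^{r/2}\le1$, and so $P(R=r)\le2^{-r/2}$. It follows that

$$
E(Z)\le3b_0(\psi+1)+3\sum_{r\ge1}r2^{-r/2}\le C\psi .
$$

Finally, take expectations in (2). The losses $\ell^*_{\mu1},\dots,\ell^*_{\mu K}$ have the same distribution, which gives (4). ∎

### S3. Proof of Corollary 2.3

(i) For the ranking consistent screen, all $K$ losses $\ell^*_{\mu t}$ vanish with probability tending to one. Theorem 2.2 gives $P(Z>0)\to0$. Now apply (2).

(ii) Fix $\eta\in(0,1)$. The function $x\log(p/x)$ increases on $(0,p/e]$. Thus $\psi\ge\eta s\ge1$ would imply $\log M\ge\gamma\eta s\log(p/s)$, which fails for large $p$. Hence $\psi=o(s)$, and (4) applies.

(iii) For large $p$ we have $D\le p/2$, so (S4) holds. With $r=1$ it gives

$$
P\{N_\mu(D)>0\text{ for some }\mu\}\le MD(2D/p)^\gamma\to0.
$$

Outside this event, every $\mathcal C_d^\mu$ is a subset of $\mathcal A$. With probability tending to one, the good screen also has $\mathcal C_D^\mu=\mathcal A$, and then $G_\mu(D)=s-w(D-s)>s-1$. Therefore $|\widehat{\mathcal A}|\ge G_{\widehat\mu}(\widehat d\,)>s-1$, and $\widehat{\mathcal A}=\mathcal A$. ∎

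### S4. Proof of Theorem 2.4

In all the constructions, $Y$ is uniform on $[0,1)$ and $X_j=Y+U_j$ modulo one, where $Y,U_1,\dots,U_p$ are independent. If $U_j$ is uniform, then $X_j$ is uniform and independent of all the other observed variables.

If $U_j$ has a nonuniform step density, then $j$ is active. Indeed, $X_j$ is independent of the other covariates given $Y$. If $j$ were inactive, the conditional law of $X_j$ given $Y$ would therefore be a function of the other covariates. That law determines $Y$ up to finitely many shifts. This is impossible, because $Y$ has a density given the other covariates.

Let $P_0$ be the law under which every $U_j$ is uniform. Then $\mathcal A$ is empty and $\mathcal R_m=0$, so guarantee $(B,\varepsilon)$ implies

$$
E_0|\widetilde{\mathcal A}|\le\varepsilon. \tag{S5}
$$

**Part (i).** Let $0<\delta<p$. Choose sets $\mathcal B_1,\dots,\mathcal B_M\subset[0,1)$, each a finite union of intervals of total length $(\delta/p)^{1/m}$, that are independent under Lebesgue measure. Say that covariate $j$ *matches* $\mu$ on a sample if $U_{ij}\in\mathcal B_\mu$ for every observation $i$. Screen $\mu$ uses the indicator of matching $\mu$ as its marginal utility.

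For $|\mathcal S|=r$, let $P_{\mu,\mathcal S}$ make $U_j$ uniform on $\mathcal B_\mu$ for $j\in\mathcal S$, and uniform on $[0,1)$ otherwise. Its active set is $\mathcal S$. On $m$ observations, every active covariate matches $\mu$, and the expected number of inactive covariates that match is at most $\delta$. Cutting at $d=r$ shows that $\mathcal R_m\le2\delta$.

Put $q=(\delta/p)^{1+\gamma}$. For $n$ observations, the likelihood ratio of $P_{\mu,\mathcal S}$ to $P_0$ is $q^{-r}$ times the indicator that every $j\in\mathcal S$ matches $\mu$. Let $\Lambda_\mu$ be its average over $\mathcal S$, and let $\Lambda=M^{-1}\sum_\mu\Lambda_\mu$. Under $P_0$, the $\Lambda_\mu$ are independent with mean one. If $\mathcal S$ and $\mathcal S'$ are independent uniform subsets of size $r$, then

$$
E_0(\Lambda_\mu^2)=E\big(q^{-|\mathcal S\cap\mathcal S'|}\big)\le E\sum_{J\subset\mathcal S\cap\mathcal S'}q^{-|J|}\le\sum_{i=0}^r\binom ri\Big(\frac r{pq}\Big)^i .
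$$

Therefore

$$
E_0(\Lambda^2)\le1+M^{-1}\{1+r/(pq)\}^r. \tag{S6}
$$

Take $\delta=r/(8B)$. Then $r/(pq)=(8B)^{1+\gamma}(p/r)^\gamma\ge1$. Hence $E_0(\Lambda^2)\le1+1/x$, where $x=M\kappa^r(r/p)^{\gamma r}$.

If $\varepsilon>r/8$, then (5) holds. Otherwise, put $\phi=\min(|\widetilde{\mathcal A}|,r)/r$. Under each $P_{\mu,\mathcal S}$ we have $\phi\ge1-H(\widetilde{\mathcal A})/r$, so

$$
E_{\mu,\mathcal S}(\phi)\ge1-(2B\delta+\varepsilon)/r\ge5/8 .
$$

By the Cauchy–Schwarz inequality, $\phi^2\le\phi$, and (S5),

$$
25/64\le\{E_0(\phi\Lambda)\}^2\le(\varepsilon/r)(1+1/x).
$$

This gives $\varepsilon\ge(25/128)\,r\min(1,x)$, and (5) follows.

For the comparison with $\psi$, choose $b\ge1$ such that $\log(1/\kappa)+\gamma\log b+\gamma\le\gamma b$. If $\psi<b$, taking $r=1$ gives $\varepsilon\ge\kappa\psi/(8b)$. If $\psi\ge b$, take $r=\lfloor\psi/b\rfloor$. Monotonicity and $\log(p/\psi)\ge1$ give

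$$
r\Big\{\log\frac1\kappa+\gamma\log\frac pr\Big\}\le\frac\psi b\Big\{\log\frac1\kappa+\gamma\log b+\gamma\log\frac p\psi\Big\}\le\gamma\psi\log\frac p\psi\le\log M .
$$

Thus $x\ge1$ and $\varepsilon\ge r/8\ge\psi/(16b)$.

**Part (ii).** Put $\lambda=1/(n-m)$ and $z=(1-\lambda)^m$. Since $\lambda\le1/2$, we have $z\ge4^{-m\lambda}$, and so $\varepsilon\le z/100$.

Let $\mathcal B$ be an interval of length $b=z/(10np)$, and call the entry $(i,j)$ a *hit* if $U_{ij}\in\mathcal B$. The screen ranks first the covariates with at least one hit. Let $P_j$ differ from $P_0$ only in that $U_j$ gives mass $\lambda$ to $\mathcal B$, with constant density on $\mathcal B$ and on its complement. Since $b<\lambda$, its active set is $\{j\}$.

Under $P_j$, the oracle loses nothing if $j$ is the only covariate with a hit. Otherwise it loses at most one, by taking $d=0$. Hence $\mathcal R_m\le z+mpb\le1.1z$.

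Let $\mathcal E_j$ be the event that the full sample has exactly one hit and that it lies in column $j$. The likelihood ratio of $P_j$ to $P_0$ is constant on $\mathcal E_j$. Therefore $x_j=P(j\in\widetilde{\mathcal A}\mid\mathcal E_j)$ is the same under both laws. Since $npb\le0.1$,

$$
P_0(\mathcal E_j)=nb(1-b)^{np-1}\ge0.09z/p .
$$

By (S5), $\sum_jx_jP_0(\mathcal E_j)\le z/100$, so some $j$ has $x_j\le1/9$. Using $(1-\lambda)^{n-m-1}\ge1/e$,

$$
P_j(\mathcal E_j)=n\lambda(1-\lambda)^{n-1}(1-b)^{n(p-1)}\ge0.9\,n\lambda z/e .
$$

The guarantee under this $P_j$ now requires $1.1Bz+z/100\ge0.8\,n\lambda z/e$. Since $n\lambda\ge1$, it follows that $B\ge n\lambda/4$.

**Part (iii).** Use the construction of part (i) with $r=1$. Let $\delta\to0$ so slowly that $Mpq=M\delta^{1+\gamma}p^{-\gamma}\to\infty$. The subclass consists of $P_0$ and all the $P_{\mu,\{j\}}$. Under $P_{\mu,\{j\}}$, screen $\mu$ ranks $j$ first with probability at least $1-\delta$. Under $P_0$, every ranking is correct.

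By (S6), $E_0|\Lambda-1|\to0$. So $P_0(\widetilde{\mathcal A}\ne\emptyset)$ and the average of $P_{\mu,\{j\}}(\widetilde{\mathcal A}=\emptyset)$ sum to at least $1-o(1)$. One of the two is at least $1/2-o(1)$. ∎

### S5. Proof of Theorem 2.5

Applying (3) to singletons,

$$
E\{N_\mu(v)\}\le\pi^\gamma\sum_{j\in\mathcal I}P(j\in\mathcal T_v^{\mu1})\le v\pi^\gamma .
$$

Since $N_\mu$ is nondecreasing and $N_\mu(0)=0$,

$$
\max_{1\le v\le D}\frac{N_\mu(v)}v\le\sum_{v=1}^D\frac{N_\mu(v)-N_\mu(v-1)}v=\frac{N_\mu(D)}D+\sum_{v=1}^{D-1}\frac{N_\mu(v)}{v(v+1)} .
$$

Hence $Q=\max_\mu\max_{1\le v\le D}N_\mu(v)/v$ satisfies $E(Q)\le M\pi^\gamma\log(eD)$. The event $Z>0$ implies $Q>w/3$. Markov's inequality and (2) prove the first claim.

Because $G_\mu(0)=0$, the maximizer has $G_{\widehat\mu}(\widehat d\,)\ge0$, and so $|\widehat{\mathcal A}|\ge w\widehat d/2$. By (S1), $|\widehat{\mathcal A}\setminus\mathcal A|\le N_{\widehat\mu}(\widehat d\,)\le Q\widehat d$. The false discovery proportion is therefore at most $2Q/w$. ∎

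### S6. Proof of Proposition 2.6

(i) The rank of $j$ within its exchangeable set is uniform. If $j$ is in the top $D$ overall, it is in the top $D$ of that set.

(ii) Put $\alpha=2D/p_0+2\bar\rho^{1/2}$. We may assume $\alpha<1$. Condition on $W_1,\dots,W_m$, and break ties with independent uniform variables. The pairs (utility, tie-breaker) of the inactive covariates then have a common atomless law. In their lexicographic order, choose a cutoff that is exceeded with probability $\alpha$. Let $I_j$ indicate that covariate $j$ exceeds it.

For independent pairs $(\xi_i,\xi_i')$, the maximal correlation between the vectors $(\xi_i)$ and $(\xi_i')$ equals the largest of the individual maximal correlations (Witsenhausen 1975). Therefore, conditionally, $\mathrm{cov}(I_j,I_{j'})\le\alpha\rho_{jj'}$. The sum $S=\sum_{j\in\mathcal I}I_j$ has mean $p_0\alpha\ge2D$ and variance at most $\alpha p_0^2\bar\rho$.

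If $j$ is in the top $D$ and $I_j=0$, then $S<D$. Chebyshev's inequality gives

$$
P(j\in\widehat{\mathcal A}_D^{\mu1})\le\alpha+4\bar\rho/\alpha\le2D/p_0+4\bar\rho^{1/2}. \qquad ∎
$$
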